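# Which Languages Have Good Edit Similarities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit costs can be learned so as to make a string similarity $(\epsilon,\gamma,\tau)$-good, but this helps only if good costs exist. We ask for which tasks they do, with a margin that does not shrink as the strings get longer. We give an exact answer for the similarity $2e^{-e_C}-1$, where $e_C$ is the cost of the cheapest script. Suppose that costs and landmarks may depend on the maximal length, and that landmarks may use extra symbols. Then such a margin exists if and only if the two classes are separated by a language of level two of the Straubing–Thérien hierarchy. The classes are not assumed to be regular. For every other task, one distribution defeats all cost matrices and all landmarks at once. We also determine the smaller families obtained with fixed costs and landmarks, and with metric costs. Finally, we study the variant that prices a fixed Levenshtein script, with guarantees required for every way of breaking ties. With fixed costs and landmarks, it reaches exactly the piecewise testable languages. With growing landmarks our results are partial: it handles dot-depth one, and also a task that no regular language separates.

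**Keywords:** Edit Similarity Learning, Good Similarity Functions, Straubing–Thérien Hierarchy, Well-Quasi-Orders.

## 1 Introduction

A common way to classify a string is to compare it with a few reference strings, called *landmarks*, and to take a weighted vote. The theory of Balcan et al. [1] shows that such a classifier can be learned when the vote has a large margin, in which case the similarity is called *good*. Bellet, Habrard and Sebban [2] used this idea to learn the costs of an edit similarity. Their method, GESL, comes with a generalization bound, and the landmarks selected in their experiments carry patterns such as the factor *gh* or the suffix *ly*.

A generalization bound controls the estimation error. It does not say whether *any* cost matrix is good for the task, and the cost matrix has few entries compared with the number of strings to be classified. This raises the following question.

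> *For which tasks can edit costs achieve a margin that is independent of the length of the strings?*

The question concerns a large and irregular family of classifiers. The costs are arbitrary nonnegative reals, the landmarks are arbitrarily long, and both may change with the length of the data. Nevertheless, for the similarity based on the cheapest script, and with extra symbols allowed in the landmarks, the answer is a classical family of regular languages: level two of the Straubing–Thérien hierarchy.

This gives a dichotomy. Either a constant number of landmarks and a single cost matrix suffice at every length, or there are distributions on which every edit similarity is almost uncorrelated with the label. When the two classes are given by automata, one can decide which case holds. Our main tool is a well-quasi-order on strings along which all edit similarities are nearly monotone, except at a few scales of length.

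GESL does not use the cheapest script. To obtain a convex problem, it freezes a Levenshtein script and learns only the prices of its operations. We characterize this variant for fixed costs and landmarks. For growing landmarks, we show that freezing can *add* expressive power, but we do not obtain a full characterization.

Section 2 fixes the notation and reviews earlier work. Section 3 contains the main theorem. Section 4 treats fixed landmarks, metric costs and the frozen script, and Section 5 lists open questions. The lemmas are proved in the appendices.

## 2 Notations and Related Work

Let $\Sigma$ be a finite alphabet. A *task* is a pair $(L^+,L^-)$ of disjoint subsets of $\Sigma^*$. Its *examples* are the strings $x\in L^+\cup L^-$, with labels $\ell(x)=\pm1$. A language *separates* the task if it contains $L^+$ and avoids $L^-$. We identify a language $L$ with the task $(L,\Sigma^*\setminus L)$.

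### 2.1 Good Similarity Functions

Let $K$ be a similarity with values in $[-1,1]$, and let $Q$ be a distribution on labeled landmarks. The associated vote is
$$g(x)=\mathbf E_{(y,\ell')\sim Q}[\ell'K(x,y)].$$

**Definition 1 (Balcan et al. [1]).** $K$ is $(\epsilon,\gamma,\tau)$-*good* for a distribution $P$ on labeled examples if there is a possibly random set $R$ of *reasonable points*, of probability at least $\tau$, such that $\mathbf E_P[1-\ell g(x)/\gamma]_+\le\epsilon$ when $Q$ is $P$ conditioned on $R$.

To study expressive power, we let the landmarks be chosen freely over a finite alphabet $\Gamma\supseteq\Sigma$.

**Definition 2.** The pair $(K,Q)$ has *margin $\gamma$ up to length $n$* on a task if $\ell(x)g(x)\ge\gamma$ for all examples with $|x|\le n$.

This freedom makes our negative results stronger. Our positive results require the landmarks to be available. If $(K,Q)$ has margin $\gamma$ up to length $n$ and $P$ is supported on examples of length at most $n$, then $K$ is $(\tau(1+1/\gamma),\gamma,\tau)$-good for the mixture $(1-\tau)P+\tau Q$.

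### 2.2 Edit Similarities

A *cost matrix* $C$ assigns a nonnegative real to each pair of symbols of $\Gamma\cup\{\bot\}$, where $\bot$ is the gap. A *script* from $x$ to $y$ is an order-preserving partial matching of their positions. A pair $(x_i,y_j)$ costs $C(x_i,y_j)$. An unpaired $x_i$ is deleted at cost $C(x_i,\bot)$, and an unpaired $y_j$ is inserted at cost $C(\bot,y_j)$.

Let $e_C(x,y)$ be the least cost of a script [3]. Allowing several edits of the same symbol amounts to replacing $C$ by its shortest-path closure, so this case is included. Let $e_G(x,y)$ be the $C$-cost of a script that is optimal for the unit (Levenshtein) costs. As in [2], we pass to similarities by an exponential:
$$K_C=2e^{-e_C}-1,\qquad K_G=2e^{-e_G}-1 .$$

Optimal Levenshtein scripts are not unique. We say that $K_G$ has a given margin only if it does so *for every choice of optimal scripts*. Some such convention is needed: with a landmark $\diamond^n\star^n$ made of two new symbols, one could encode any label in the choice of the block to which a nonempty $x$ is aligned.

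### 2.3 Languages and Linear Separation

A *monomial* is a language
$$B_0^*a_1B_1^*\cdots a_kB_k^*,\qquad k\ge0,\quad a_i\in\Sigma,\quad B_i\subseteq\Sigma .$$
A *polynomial* is a finite union of monomials. Equivalently, it is the language of a nondeterministic automaton whose only cycles are self-loops. The usual constructions on automata show that polynomials are closed under union, intersection, concatenation and letter-to-letter morphisms.

We use three families, in increasing order.

- The *piecewise testable* languages, or level one [4], are the Boolean combinations of the languages $\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*$.
- *Dot-depth one* [5] consists of the Boolean combinations of the languages $u_0\Sigma^*u_1\cdots\Sigma^*u_k$, where the $u_i$ are strings.
- *Level two* consists of the Boolean combinations of monomials [6]. These are the languages defined by Boolean combinations of $\exists^*\forall^*$ sentences on the ordered positions of a string [7].

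Place and Zeitoun [8] proved that it is decidable whether two regular languages are separated by a language of level two.

The closest work on learning is that of Kontorovich, Cortes and Mohri [9], who showed that piecewise testable languages are linearly separable with the subsequence kernel. Later papers studied separation with rational kernels [10], other string kernels [11] and features designed for subregular classes [12], as well as the universality of sequence kernels [13]. Our Theorem 2 is an analogue of [9] for edit similarities. We know of no earlier result that determines the power of all edit costs and all landmarks together.

The proof borrows three ideas. Alternating chains are a standard obstruction to separation by Boolean combinations [14, 15]. Sankaran et al. [16] characterized $\exists^k\forall^*$ properties, on words among other structures, by preservation under substructures that retain $k$ chosen points. Our order is of the same kind, except that a single substructure must serve for every choice of points. Finally, we need a well-quasi-order on *sets* of strings, in the manner of [17].

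## 3 The Expressive Power of Edit Costs

### 3.1 Main Result

**Theorem 1.** *Let $(L^+,L^-)$ be any task.*

*(a) Suppose that a language of level two separates it. Then there are $\gamma>0$, a finite alphabet $\Gamma\supseteq\Sigma$ and a cost matrix $C$ with the following property. For every $n\ge1$, some $Q$ supported on $O(1)$ landmarks of length $O(n)$ gives $K_C$ margin $\gamma$ up to length $n$.*

*(b) Suppose that no language of level two separates it. Then for every $\eta>0$ there is a finitely supported distribution $P$ on its examples, with balanced labels, such that*
$$\big|\mathbf E_P[\ell(x)K_C(x,y)]\big|\le\eta$$
*for every alphabet $\Gamma\supseteq\Sigma$, every cost matrix $C$ and every $y\in\Gamma^*$.*

In case (b), every vote satisfies $\mathbf E_P[\ell g]\le\eta$. Hence $K_C$ can be $(\epsilon,\gamma,\tau)$-good for $P$ only if $\epsilon\ge1-\eta/\gamma$, whatever the costs and the reasonable points. The constant vote $g=0$ already achieves $\epsilon=1$. Combining the theorem with [8] gives the following.

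**Corollary 1.** *Allow $\Gamma$, $C$ and $Q$ to depend on $n$. A language has a positive margin for $K_C$, independent of $n$, if and only if it belongs to level two. In particular, every such language is regular. For a task given by two finite automata, the existence of such a margin is decidable.*

### 3.2 Landmarks with Wildcards

We first turn Boolean combinations into votes, using the familiar geometric weights of a decision list (Appendix A.1).

**Lemma 1.** *Let $\mathcal F$ be a family of languages that contains $\Sigma^*$, and in which the intersection of two members is a finite union of members. Let $L$ be a Boolean combination of members, with label function $\ell$. There are $F_0,\dots,F_r\in\mathcal F$, reals $\alpha_i$ with $\sum_i|\alpha_i|=1$, and $\gamma,\lambda>0$ such that, for every $x$,*
$$\ell(x)\sum_i\alpha_i(2\varphi_i-1)\ge\gamma$$
*whenever $\varphi_i=1$ for $x\in F_i$ and $0\le\varphi_i\le e^{-\lambda}$ for $x\notin F_i$.*

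For each $B\subseteq\Sigma$, add to the alphabet a *wildcard* $[B]$. Let $C_\lambda$ give cost $0$ to the identity pairs, to the insertion of a wildcard, and to the pairs $(a,[B])$ with $a\in B$. All other operations cost $\lambda$. A landmark then acts as a simple sequence profile [18].

*Proof of Theorem 1(a).* Apply Lemma 1 to the separating language and the family of monomials. To the monomial $F=B_0^*a_1\cdots a_kB_k^*$, associate the landmark
$$y_F=[B_0]^n\,a_1\,[B_1]^n\cdots a_k\,[B_k]^n .$$
A script from $x$ to $y_F$ has zero $C_\lambda$-cost exactly when it deletes nothing, pairs each $a_i$ with the same letter, and pairs wildcards only with letters they contain. For $|x|\le n$, such a script exists if and only if $x\in F$. Every other script costs at least $\lambda$.

The numbers $\varphi_i=e^{-e_{C_\lambda}(x,y_{F_i})}$ therefore satisfy the condition of Lemma 1. Let $Q$ give probability $|\alpha_i|$ to $y_{F_i}$, labeled by the sign of $\alpha_i$. □

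### 3.3 An Order on Strings

An *embedding* of $x$ in $z$ is an occurrence of $x$ as a subsequence of $z$.

**Definition 3.** For an integer $M\ge0$, write $x\preceq_M z$ if every set of at most $M$ positions of $z$ is contained in the image of some embedding of $x$ in $z$.

For $M=0$ this is the subsequence order. Each relation $\preceq_M$ is reflexive, transitive and compatible with concatenation. Recall that a quasi-order is a *well-quasi-order* if every infinite sequence has terms $x_i\preceq x_j$ with $i<j$. Every upward closed set is then generated by finitely many elements.

**Lemma 2.** *For every $M$, the relation $\preceq_M$ is a well-quasi-order on $\Sigma^*$. Moreover, for every $x$, the set $\{z: x\preceq_M z\}$ is the complement of a polynomial.*

Call a chain of examples $x_0\preceq_M\cdots\preceq_M x_h$ *alternating* if consecutive terms have opposite labels.

**Lemma 3.** *If no language of level two separates the task, then for all $M$ and $h$ it has an alternating $\preceq_M$-chain with $h+1$ terms.*

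These lemmas are proved in Appendices A.2 and A.3. The next one, proved in Appendix A.4, connects the order to edit costs. Fix $C$ and a landmark $y$, and put $\varphi(x)=e^{-e_C(x,y)}$. Sort the insertion costs $C(\bot,y_j)$ of the positions of $y$. Let $t(M)$ be the sum of all but the $M$ largest, so that $t$ is nonincreasing and vanishes for $M\ge|y|$.

**Lemma 4.** *If $x\preceq_M z$ and $|z|\le N$, then*
$$e_C(z,y)\ge t(M+N),\qquad e_C(x,y)\le e_C(z,y)+t(M)-t(M+N).$$
*Consequently, $\varphi(z)-\varphi(x)\le e^{-t(M+N)}-e^{-t(M)}$.*

Thus $\varphi$ is nonincreasing along $\preceq_M$, up to an error that telescopes over successive scales.

### 3.4 A Distribution That Defeats All Costs

*Proof of Theorem 1(b).* Fix an integer $h\ge3/\eta$ and put $M_1=0$. For $s=1,\dots,h$, use Lemma 3 to choose an alternating chain
$$x_{s,0}\preceq_{M_s}x_{s,1}\preceq_{M_s}\cdots\preceq_{M_s}x_{s,h},$$
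and set $M_{s+1}=M_s+|x_{s,h}|$. To sample from $P$, draw $s$ and $i$ uniformly from $\{1,\dots,h\}$, and return $x_{s,i-1}$ or $x_{s,i}$ with equal probabilities. The labels are balanced, and $P$ depends only on the task and on $h$.

Now fix $\Gamma$, $C$ and $y$, and define
$$\delta_s=e^{-t(M_{s+1})}-e^{-t(M_s)},\qquad d_{s,i}=\varphi(x_{s,i})-\varphi(x_{s,i-1}).$$
The $\delta_s$ are nonnegative and sum to at most $1$. Lemma 4 with $N=|x_{s,h}|$ gives $d_{s,i}\le\delta_s$. Since $|d|=2[d]_+-d$ and $0\le\varphi\le1$,
$$\sum_{i=1}^h|d_{s,i}|\le2h\delta_s+\varphi(x_{s,0})-\varphi(x_{s,h})\le2h\delta_s+1 .$$
The two strings of each pair have opposite labels, and $K_C=2\varphi-1$. Hence
$$\big|\mathbf E_P[\ell K_C(x,y)]\big|\le\frac1{h^2}\sum_{s,i}|d_{s,i}|\le\frac{2h+h}{h^2}\le\eta .\qquad\square$$

### 3.5 Discussion

**A test for hardness.** The proof uses only the existence of long alternating chains for every $M$. For instance, $a^j\preceq_M a^{j+1}$ when $j\ge M$, so the parity of the length falls under case (b).

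So does the star-free language $(a(ab)^*b)^*$ of well-bracketed strings of depth at most two. To see this, write $u_N=(ab)^N$, let $N'\ge M$, and let $N\ge(M+1)(2N'+1)+M$. Any $M$ positions of $u_N$ meet at most $M$ copies of $ab$, and they leave a run of $2N'+1$ untouched copies. Keeping the touched copies and embedding the remainder in this run gives
$$u_{N'}\preceq_M u_N,\qquad u_{N'}\,c\,u_{N'}\preceq_M u_N\quad(c\in\{a,b\}).$$
Let $z_j$ consist of $j+1$ copies of $u_{N_j}$ separated by the letters $a,b,a,b,\dots$. If $N_0\gg\cdots\gg N_h\ge M$, then $z_{j+1}\preceq_M z_j$. Moreover, $z_j$ is in the language exactly when $j$ is even.

**The role of the exponential.** Part (b) also holds for $f(e_C)$, where $f:[0,\infty)\to[-1,1]$ is any fixed continuous nonincreasing function. Given $\eta'>0$, choose $B$ and $\rho$ such that $f$ varies by at most $\eta'$ on $[B,\infty)$ and on every interval of length $\rho$. By Lemma 4, the similarity increases by at most $\eta'$ at each step of chain $s$, unless
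$$t(M_{s+1})<B\quad\text{and}\quad t(M_s)-t(M_{s+1})>\rho .$$
This happens for at most $1+B/\rho$ values of $s$. The same summation then bounds the correlation by $O(\eta'+(1+B/\rho)/h)$.

**Rates.** In case (b), the margin can tend to zero arbitrarily slowly. Suppose that the label of $a^j$ changes $q$ times for $j\le n$. Take as landmarks the empty string and the $q$ strings at which it changes, with free deletions and expensive insertions. Alternating signs give a margin arbitrarily close to $1/(q+1)$.

## 4 Restricted Edit Similarities

We now examine three restrictions: fixing the landmarks, requiring metric costs, and freezing the script.

### 4.1 Fixed Landmarks

**Theorem 2.** *For any task, the following are equivalent.*

1. *For some $\Gamma$, $C$, $Q$ and $\gamma>0$, the pair $(K_C,Q)$ has margin $\gamma$ at all lengths.*
2. *The same holds for $K_G$, for every choice of optimal scripts.*
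3. *A piecewise testable language separates the task.*

*Here $Q$ may have infinite support.*

*Proof.* Assume 3. Apply Lemma 1 to the languages $\Sigma^*a_1\Sigma^*\cdots a_k\Sigma^*$, whose finite unions are the upward closed sets of the subsequence order [19]. Use the landmarks $y=a_1\cdots a_k$. Let deletions and identity pairs cost $0$, and let all other operations cost $\lambda$. If $y$ is a subsequence of $x$, every optimal Levenshtein script uses only free operations. Otherwise every script costs at least $\lambda$. This proves 1 and 2.

Conversely, assume 1 or 2. Choose $m$ with $Q(|y|>m)\le\gamma/4$. Call a letter of $\Sigma$ *costly* if its deletion cost is positive. Choose $r\ge m$ such that $2e^{-(r-m)C(a,\bot)}\le\gamma/2$ for each costly letter $a$. Let $x\ne x'$ be examples with the same subsequences of length at most $r$, and let $|y|\le m$. There are two cases.

- Some costly letter occurs at least $r$ times in $x$, and hence in $x'$. Every script deletes at least $r-m$ copies of it, so both similarities to $y$ lie in $[-1,-1+\gamma/2]$.
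- Otherwise, each costly letter occurs equally often in $x$ and $x'$. The paired letters of a script from $x$ to $y$ form a subsequence of length at most $m$, so the script can be transplanted to $x'$, and conversely. This preserves the $C$-cost and shifts the Levenshtein cost by the constant $|x'|-|x|$. Hence $K_C(x,y)=K_C(x',y)$, and optimal scripts can be chosen so that $K_G(x,y)=K_G(x',y)$.

It follows, for a suitable choice of scripts in the case of $K_G$, that $|g(x)-g(x')|\le\gamma/2+2\cdot\gamma/4<2\gamma$. So $x$ and $x'$ have the same label. The strings that share their subsequences of length at most $r$ with a positive example form a piecewise testable separator. □

Transplanting scripts also shows that the linear length of the landmarks in Theorem 1(a) cannot be improved in general. The strings $(ly)^m\,ly$ and $(ly)^m\,yl$ have the same letter counts and the same subsequences of length at most $m$. Whatever the costs, $K_C$ needs a landmark longer than $m$ to detect the suffix *ly* up to length $2m+2$.

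### 4.2 Metric Costs

The matrix $C_\lambda$ satisfies the triangle inequality. It can instead be made symmetric without changing the cost of any script that starts in $\Sigma^*$. So either axiom alone leaves Theorem 1 intact. Together they are very restrictive. For $Z\subseteq\Sigma$, let $\pi_Z$ erase the letters of $Z$.

**Theorem 3.** *Require $C$ to be a pseudometric on $\Gamma\cup\{\bot\}$, and allow $\Gamma$, $C$ and $Q$ to depend on $n$. A task has a positive margin for $K_C$, independent of $n$, if and only if there is $Z\subseteq\Sigma$ such that $\pi_Z(L^+)$ and $\pi_Z(L^-)$ are disjoint and one of them is finite.*

*Proof.* Suppose that $(K_{C_n},Q_n)$ has margin $\gamma$ up to length $n$. Pass to a subsequence along which each $C_n(a,\bot)$, for $a\in\Sigma$, converges in $[0,\infty]$. Let $Z$ be the set of letters with limit $0$.

Each $e_{C_n}$ is a pseudometric on strings [3], so the votes satisfy $|g_n(x)-g_n(x')|\le2e_{C_n}(x,x')$. The right-hand side tends to $0$ when $\pi_Z(x)=\pi_Z(x')$. Hence the two images are disjoint.

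Suppose that both are infinite. By the triangle inequality, there is $c>0$ such that eventually $C_n(a,z)\ge c$ for all $a\in\Sigma\setminus Z$ and $z\in Z\cup\{\bot\}$. Therefore
$$e_{C_n}(x,x')\ge c\,\big||\pi_Z(x)|-|\pi_Z(x')|\big| .$$
Take $r$ examples from each class, such that the lengths of the $2r$ images differ pairwise by at least $D$. A landmark is at distance less than $cD/2$ from at most one of them. Averaging over these examples gives $\gamma\le1/r+2e^{-cD/2}$, which is false for large $r$ and $D$.

Conversely, suppose by symmetry that $F=\pi_Z(L^+)$ is finite. Add a new symbol $\diamond$. Give cost $0$ to identity pairs and to pairs within $Z\cup\{\bot\}$, and cost $\lambda$ to all others. As $\lambda\to\infty$,
$$\sum_{y\in F}K_C(x,y)-(|F|-1)K_C(x,\diamond)$$
tends to $\ell(x)$ uniformly on the examples. Normalizing the weights gives $Q$. □

For multiples of the Levenshtein costs, the set $Z$ in this proof is empty or equal to $\Sigma$. Thus no choice of bandwidths gives the similarity $2e^{-e_C}-1$ with these costs a length-independent margin on a task with two infinite classes.

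### 4.3 The Frozen Script

**Theorem 4.** *The following hold for every choice of optimal Levenshtein scripts.*

*(a) If a language of dot-depth one separates the task, then the conclusion of Theorem 1(a) holds for $K_G$.*

*(b) On the task*
$$L^+=\{b^ja^i:i>j\ge1\},\qquad L^-=\{b^ja^i:j>i\ge1\},$$
*one cost matrix and the single landmark $a^nb^n$ give $K_G$ margin $1/2$ up to length $n$. No regular language separates this task, so Theorem 1(b) applies to it.*

*Proof.* The Levenshtein cost of a script from $x$ to $y$ is
$$|y|-\#\{\text{identity pairs}\}+\#\{\text{deletions}\}.\tag{1}$$

(a) The languages $F=u_0\Sigma^*u_1\cdots\Sigma^*u_k$ satisfy the hypothesis of Lemma 1. Indeed, let $x$ belong to two of them. Mark the positions used by the strings $u_i$ in a factorization for each, and replace every maximal unmarked factor by $\Sigma^*$. The result is a language of the same form and of bounded size, which contains $x$ and lies in the intersection.

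Use $C_\lambda$ and the landmark $y_F=u_0[\Sigma]^nu_1\cdots[\Sigma]^nu_k$. By (1), every script has Levenshtein cost at least $|y_F|-|u_0\cdots u_k|$, with equality exactly when its $C_\lambda$-cost is zero. For $|x|\le n$, we thus have $e_G(x,y_F)=0$ if $x\in F$, and $e_G(x,y_F)\ge\lambda$ otherwise. Lemma 1 concludes.

(b) A script from $b^ja^i$ to $a^nb^n$ cannot contain both a pair $(a,a)$ and a pair $(b,b)$. When $i+j\le n$, it follows from (1) that the optimal scripts delete nothing and put all copies of the more frequent letter in identity pairs. If $i>j$, they contain no pair $(a,b)$. If $j>i$, they contain $i\ge1$ such pairs. Set $C(a,b)=\ln4$ and all other costs to zero. Then $K_G=1$ on $L^+$ and $K_G\le-1/2$ on $L^-$.

Finally, a deterministic finite automaton reaches the same state on $b^j$ and $b^{j'}$ for some $j\ge1$ and $j'\ge j+2$. It cannot distinguish $b^ja^{j+1}\in L^+$ from $b^{j'}a^{j+1}\in L^-$. □

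Part (a) covers all the letters, factors, prefixes and suffixes reported in Table 2 of [2]. Part (b) shows that the frozen script is more than a convex approximation. Because it is chosen with one set of costs and priced with another, it can report which of two alignments is better. On this task, no choice of $C$ and landmarks achieves a length-independent margin for $K_C$.

## 5 Conclusion and Future Work

We determined the tasks on which the cheapest-script similarity $K_C$ can have a length-independent margin. With freely chosen landmarks over an extended alphabet, they are the tasks separated at level two of the Straubing–Thérien hierarchy. Fixing the costs and the landmarks gives level one. Metric costs give only finite and cofinite languages, up to erased letters.

Several questions remain open. For $K_G$ with growing landmarks, we do not know the exact family, nor whether it contains level two. We have not characterized what remains of level two when landmarks cannot use extra symbols. It would also be useful to know which regular languages have a margin that decays only polynomially. Finally, the proof of Lemma 4 uses little about strings, which suggests looking for a similar theorem for tree edit similarities.

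## A Appendices

### A.1 Proof of Lemma 1

Let $L$ be a Boolean combination of $G_1,\dots,G_q\in\mathcal F$. The *type* $J(x)=\{j:x\in G_j\}$ determines $\ell(x)$. For each type $J$ that occurs, write $\bigcap_{j\in J}G_j$ as a finite union of members of $\mathcal F$. List all these members, with repetitions, as $F_1,\dots,F_r$. Give a member that comes from $J$ the weight $w_i=\pm(r+1)^{|J|}$, with the sign of the label of that type.

A member that contains $x$ comes from a subset of $J(x)$. At least one comes from $J(x)$ itself, and all of those have the sign $\ell(x)$. The others have total absolute weight at most $r(r+1)^{|J(x)|-1}$, and there are none if $J(x)$ is empty. Hence
$$\ell(x)\sum_{i=1}^r w_i\mathbf 1_{F_i}(x)\ge1 .$$

Let $W=\sum_{i\ge1}|w_i|$ and $\lambda=\ln(2W)$. Then $\ell(x)\sum_{i\ge1}w_i\varphi_i\ge1/2$. Put $F_0=\Sigma^*$ and $w_0=\sum_{i\ge1}w_i$. Since $\varphi_0=1$,
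$$\ell(x)\sum_{i=0}^rw_i(2\varphi_i-1)=2\ell(x)\sum_{i=1}^rw_i\varphi_i\ge1 .$$
Dividing by $\sum_{i\ge0}|w_i|\le2W$ proves the lemma with $\gamma=1/(2W)$. □

### A.2 Proof of Lemma 2

We use two classical facts.

- Finite sequences over a well-quasi-order are well-quasi-ordered by domination of a subsequence (Higman [19]). Finite products of well-quasi-orders are also well-quasi-orders.
- Over a finite alphabet, every language closed under taking subsequences is a finite union of concatenations of *atoms* [20]. An atom is either $B^*$ for a set $B$ of letters, or a set consisting of one letter and the empty string.

The second fact shows that these *downward closed* languages are polynomials. They are also well-quasi-ordered by inclusion. Indeed, there are finitely many atoms, and each contains the empty string, so Higman's theorem shows that concatenations of atoms are well-quasi-ordered by inclusion. A second application extends this to their finite unions.

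A *$k$-marking* of $x$ is a string over $\Sigma\times\{0,1\}$ obtained by marking exactly $k$ positions of $x$. Let $D_k(x)$ be the set of strings over $\Sigma\times\{0,1\}$ that contain no $k$-marking of $x$ as a subsequence. It is downward closed. An embedding of one $k$-marking in another maps the marked positions *onto* the marked positions. Therefore
$$x\preceq_M z\iff\text{for all }k\le M,\text{ no $k$-marking of $z$ lies in }D_k(x).\tag{2}$$

Given an infinite sequence $x_1,x_2,\dots$, there are $i<j$ such that $D_k(x_i)\subseteq D_k(x_j)$ for all $k\le M$. No $k$-marking of $x_j$ lies in $D_k(x_j)$, so none lies in $D_k(x_i)$. By (2), $x_i\preceq_M x_j$. This proves the first claim.

The set $E_k$ of strings with exactly $k$ marks is a polynomial. By (2), the complement of $\{z:x\preceq_M z\}$ is obtained by removing the marks from the strings of $\bigcup_{k\le M}(D_k(x)\cap E_k)$. It is therefore a polynomial. □

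### A.3 Proof of Lemma 3

Suppose that, for some $M$ and $h$, no alternating $\preceq_M$-chain has $h+1$ terms. For $z\in\Sigma^*$, let $r(z)$ be the largest $r\ge0$ for which there is a chain
$$x_1\preceq_M\cdots\preceq_M x_r\preceq_M z$$
with $x_i\in L^+$ for odd $i$ and $x_i\in L^-$ for even $i$. The function $r$ is nondecreasing for $\preceq_M$ and bounded by $h$.

If $z\in L^+$, then $r(z)$ is odd, since otherwise $z$ could be appended to a longest chain. For the same reason, $r(z)$ is even if $z\in L^-$. So $\{z:r(z)\text{ is odd}\}$ separates the task.

This language is a Boolean combination of the upward closed sets $\{z:r(z)\ge i\}$ for $1\le i\le h$. By Lemma 2, each of these is a finite union of complements of polynomials. The separator thus belongs to level two. □

### A.4 Proof of Lemma 4

A script from $z$ pairs at most $N$ positions of $y$ and inserts all the others. Hence $e_C(z,y)\ge t(N)\ge t(M+N)$.

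Call *heavy* the $M$ positions of $y$ with the largest insertion costs, breaking ties arbitrarily. If $|y|<M$, all positions are heavy. Take a cheapest script from $z$ to $y$, and let $T$ be the set of positions of $z$ that it pairs with heavy positions. Since $|T|\le M$, some embedding of $x$ in $z$ covers $T$. Restrict the script to the image of this embedding, to obtain a script from $x$ to $y$.

The operations on the discarded positions of $z$ disappear, which cannot increase the cost. Their former partners in $y$ must now be inserted. There are at most $N$ of these and none is heavy, so their insertion costs sum to at most $\Delta=t(M)-t(M+N)$. Thus $e_C(x,y)\le e_C(z,y)+\Delta$, and
$$\varphi(z)-\varphi(x)\le\varphi(z)(1-e^{-\Delta})\le e^{-t(M+N)}(1-e^{-\Delta})=e^{-t(M+N)}-e^{-t(M)}.\qquad\square$$
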